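# WHAT DOES THE KEY CHANGE? INHERITED-WATERMARK BUDGETS BY ONE SUBTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that rewrites a watermarked text can lose the old key and add a new one. For finite text spaces, Anonymous (2027) describes this process by a key-flow theorem and a companion theorem on what a faithful rewrite must retain. We reprove both in full, for keys on arbitrary alphabets, from one step: write the entropy budgets of the two texts, write them again given the key, and subtract. Every cap, exact gap, and equality case of the key-flow theorem can be read from the two resulting equations, with no appeal to data processing. For almost surely faithful rewrites, the counting floor and the shadow floor become one inequality, and the two optimal rewriters become one construction. We also shorten the proof of the injection optimum for a fair bit, a binary symmetric channel, and a uniform key, allowing any even number of key values. The subtraction is classical. Our contribution is the shorter derivation built on it.

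> *"The way up and the way down is one and the same."* — Heraclitus, tr. John Burnet (1920)

| | Old text | New text |
|---|---|---|
| Key unknown | $H(Y)=E+M$ | $H(Y')=M+F$ |
| Key known | $H(Y\mid K)=E_K+M_K$ | $H(Y'\mid K)=M_K+F_K$ |
| Difference | $I(K;Y)=\Delta E+\Delta M$ | $I(K;Y')=\Delta M+\Delta F$ |

Figure 1: The argument. $E,M,F$ are the erased, transmitted, and fresh budgets. A subscript $K$ denotes conditioning on the key, and $\Delta$ denotes the resulting drop. An inherited key has $\Delta F=0$. A fresh key has $\Delta E+\Delta M=0$.

## 1 INTRODUCTION

A document $Y$ is generated under a secret key $K_1$. A second model, which holds an independent key $K_2$ but not $K_1$, turns it into $Y'$. A verifier then wants to know how much $Y'$ says about either key.

Anonymous (2027), henceforth *the source*, answers with two theorems. The first expresses both quantities through three budgets of the pair $(Y,Y')$. The second bounds these budgets by the rewriting task and finds the least retention when the task is to preserve a statistic. The proofs there treat the claims largely one at a time. They expand two different joint informations in two orders each, invoke data processing, and give separate arguments for two floors and two optimizers.

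**What does the key change?** The budgets split the entropy of each text into two parts. The split holds under every probability law, so it still holds once a key is revealed. The information a text carries about the key is the drop in its entropy, and is therefore the sum of the drops in two budgets (Figure 1). Each hypothesis on a key is one linear condition on these drops.

**Present work.** We keep the source's numbering of its two theorems and its injection proposition.

1. **Key flow by subtraction.** For finite texts, the last row of Figure 1 gives all of Theorem 1, including the gaps and equality cases (Section 3).
2. **Injection at a vertex.** For a fair bit, a binary symmetric channel, and a uniform key of even size, the two directions of flipping can be optimized separately (Section 4).
3. **One floor and one optimizer.** For almost surely faithful rewrites, the same subtraction, applied to a function of the input, gives Theorem 2. It also shows that the common-output hypothesis is necessary if the floor is to be attained for every key (Section 5).

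The only facts about entropy that we need are proved in Section A.1 from Bayes' rule and Jensen's inequality.

## 2 RELATED WORK

The model, Theorems 1 and 2, and Proposition 1 for $m=2^b$ belong to the source, which contains the only earlier complete proofs we know. The flow identity alone is standard in information-theoretic privacy. It appears in Zamani et al. (2024, Eq. (13) of the arXiv version) and Coban et al. (2026, Eq. (2)), both times through the chain rule.

Subtracting a conditional information from its unconditional version goes back to McGill (1954): up to sign convention, $\Delta M$ is his interaction information. Lemma 1 is a fragment of the three-variable information diagram (Hu, 1962; Yeung, 1991). The closest method is that of Lang et al. (2022), who follow Baudot & Bennequin (2015) in treating conditioning as an additive operator and build such diagrams inductively. We borrow this idea for a single step and do not need the diagram theorem or its signed measure.

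The shadow is a common part in the sense of Gács & Körner (1973). Splitting mutual information over connected components, as in Corollary 1, is standard (see Salvail et al., 2015, Section 2.4). The optimized-key value in Section 4 is a case of Rassouli & Gündüz (2023, Theorem 3), who also use extreme points to optimize privacy mechanisms.

## 3 The Budgets With and Without the Key

The instruction given to the rewriter is fixed, and all laws are conditional on it. Texts take finitely many values, while keys may take values in any measurable space. Logarithms are natural. We write $h$ for binary entropy and $d(\cdot\|\cdot)$ for binary relative entropy.

**Definition 1** (Operation and budgets)**.** An *operation* draws $Y'$ from a kernel that reads $(Y,K_2)$, where

$$K_2\perp(K_1,Y),\qquad Y'\perp K_1\mid Y. \tag{1}$$

Its erased, transmitted, and fresh budgets are

$$E=H(Y\mid Y'),\qquad M=I(Y;Y'),\qquad F=H(Y'\mid Y). \tag{2}$$

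Injection is $C_{\rm inj}=I(K_2;Y')$ and retention is $R_{\rm ret}=I(K_1;Y')$.

**Theorem 1** (Key flow)**.** *Any operation and any jointly defined random variable $K$ satisfy*

$$I(K;Y')-I(K;Y)=\underbrace{I(K;Y'\mid Y)}_{\le F}-\underbrace{I(K;Y\mid Y')}_{\le E}. \tag{3}$$

*For the two keys, $I(K_2;Y)=0$, $I(K_1;Y'\mid Y)=0$, and*

$$C_{\rm inj}\le F,\qquad I(K_1;Y)-E\le R_{\rm ret}\le\min\{M,\ I(K_1;Y)\}. \tag{4}$$

*More precisely,*

$$C_{\rm inj}=F-H(Y'\mid Y,K_2)-I(K_2;Y\mid Y'), \tag{5}$$

$$R_{\rm ret}=M-I(Y;Y'\mid K_1),\qquad I(K_1;Y)-R_{\rm ret}=E-H(Y\mid Y',K_1). \tag{6}$$

*The equality cases, with functions understood almost surely, are:*

*(a) $C_{\rm inj}=F$ iff $Y'$ is a function of $(Y,K_2)$ and $Y\perp K_2\mid Y'$;*

*(b) $R_{\rm ret}=M$ iff $Y\perp Y'\mid K_1$;*

*(c) $I(K_1;Y)-R_{\rm ret}=E$ iff $Y$ is a function of $(Y',K_1)$.*

*The equalities in (b) and (c) hold together iff $H(Y\mid K_1)=0$.*

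All of these claims come from the following lemma, which assumes nothing about how the variables are coupled.

**Lemma 1** (Subtraction)**.** *Let $Z,Z'$ be finite-valued, with budgets $E,M,F$ defined as in (2), and let $K$ be arbitrary. Put*

$$\Delta E=E-H(Z\mid Z',K),\quad \Delta M=M-I(Z;Z'\mid K),\quad \Delta F=F-H(Z'\mid Z,K).$$

*Then $0\le\Delta E\le E$, $\ \Delta M\le M$, $\ 0\le\Delta F\le F$, and*

$$I(K;Z)=\Delta E+\Delta M,\qquad I(K;Z')=\Delta M+\Delta F. \tag{7}$$

For the inherited key, $\Delta F=0$, so retention is $\Delta M$ and loss is $\Delta E$. For the fresh key, the first sum vanishes, so injection is $\Delta F-\Delta E$. Writing out the drops gives (5) and (6) with no further computation (Section A.2). The middle drop can be negative, and we never use its sign.

## 4 Where a Uniform Key Injects the Most

Let $Y=K_1$ be a fair bit. Require the channel from $Y$ to $Y'$, averaged over $K_2$, to be binary symmetric with crossover $\delta\in[0,1/2]$. Among stochastic keyed realizations of this channel, let $J_m(\delta)$ be the largest injection when $K_2$ is uniform on $m$ values. Let $J_{\rm free}(\delta)$ be the largest over all finite key laws.

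**Proposition 1** (Uniform keys)**.** *Let $m\ge2$ be even, $j=\lfloor m\delta\rfloor$, and $r=m\delta-j$. Then $J_{\rm free}(\delta)=2\delta\log2$ and*

$$J_m(\delta)=\frac2m\left[(j+1)\log2-h\!\left(\frac{1+r}2\right)\right]. \tag{8}$$

*The difference $J_{\rm free}-J_m$ lies in $[0,\,2\log(5/4)/m]$ and reaches the upper endpoint at $\delta=3/(5m)$.*

The source first determines which vectors of output biases are feasible. We avoid that step by working with the probabilities of the flips $0\to1$ and $1\to0$. These form two vectors, indexed by the key, that range independently over one polytope. Opposite flips under the same key can only cancel, so it is best to give the two directions disjoint sets of keys. Convexity then puts each vector at a vertex (Section A.4).

## 5 One Floor for a Task

**Definition 2** (Task, fibers, and shadow)**.** Let $S$ be the support of $Y$. A task assigns to each $y\in S$ a finite set $\mathcal Y_\epsilon(y)$ of admissible outputs. An operation is *faithful* if $Y'\in\mathcal Y_\epsilon(Y)$ almost surely. Put

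$$B_\epsilon(z)=\{y\in S:z\in\mathcal Y_\epsilon(y)\},\qquad N_\epsilon=\max_z|B_\epsilon(z)|.$$

The *shadow* $\tau_\epsilon(y)$ is the component of $y$ in the bipartite graph of admissible input–output pairs. A *common output* of a component is one that is admissible for all of its inputs. The task *preserves $T$* if $\mathcal Y_\epsilon(y)=\{z:T(z)=T(y)\}$ for a function $T$ on the text space.

**Theorem 2** (Task protection)**.** *Under any upstream scheme, a faithful operation satisfies:*

*(i) $C_{\rm inj}\le F\le\mathbb E\log|\mathcal Y_\epsilon(Y)|$;*

*(ii) $E\le\log N_\epsilon$ and $R_{\rm ret}\ge I(K_1;Y)-\log N_\epsilon$;*

*(iii) $Y'$ determines $\tau_\epsilon(Y)$, $\ M\ge H(\tau_\epsilon(Y))$, and $R_{\rm ret}\ge I(K_1;\tau_\epsilon(Y))$.*

*If each component $C$ has a common output $z_C$, then $y\mapsto z_{\tau_\epsilon(y)}$ minimizes retention among faithful operations, with value $I(K_1;\tau_\epsilon(Y))$. If the task preserves $T$, the minimum is $I(K_1;T(Y))$. Redrawing the text from its conditional law given $T(Y)$ achieves this minimum and gives $P_{Y'}=P_Y$.*

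Apply Lemma 1 to $(f(Y),Y')$, where $f$ is any function on $S$. For every faithful operation and every $K$, it gives

$$I(K;Y')\ \ge\ I(K;f(Y))-\mathbb E\log\big|f(B_\epsilon(Y'))\big|. \tag{9}$$

The identity map gives the floor in (ii). The shadow is constant on each set $B_\epsilon(z)$, so it pays no penalty and gives (iii). A faithful rewriter that reads only the shadow makes both outer drops vanish, and this covers both optimizers (Section A.3). Reading the last step backwards gives a converse.

**Corollary 1** (Common outputs are necessary)**.** *Fix the task and the law of $Y$. Every upstream key $K_1$ admits a faithful operation with $R_{\rm ret}=I(K_1;\tau_\epsilon(Y))$ iff every component has a common output.*

Other choices of $f$ can beat both floors. Adding a spare bit to the source's three-input relation gives an example. Let $Y=(V,W)$ be uniform on $\{1,2,3\}\times\{0,1\}$ and let $K_1=V$. An output $z\in\{1,2\}$ is admissible when $V\in\{z,z+1\}$. Part (ii) gives $\log(3/4)<0$. The graph is connected, so part (iii) gives $0$. Inequality (9) with $f(Y)=V$ gives $R_{\rm ret}\ge\log(3/2)$.

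## 6 Discussion

The exact gaps in (6) are the transmitted and erased budgets as seen by someone who knows the key. Once they are treated that way, they need no derivation of their own. Table 1 lists the resulting savings.

Table 1: Steps in the two proofs. An expansion that the source repeats for different keys is counted once.

| Claim | Source (Sections A.1–A.4, A.7) | Here |
|---|---|---|
| Flow, injection gap, loss gap | Expand $I(K;Y,Y')$ in two orders | Read from (7) |
| Retention gap | Expand $I(Y';Y,K_1)$ in two orders | Read from (7) |
| Retention caps | Data processing, in two forms | Ranges of the drops |
| Counting and shadow floors | Two arguments | Two choices of $f$ in (9) |
| Attainment | One argument per optimizer | One construction |
| Uniform-key optimum | Feasible biases, mass transfer, monotone envelope, channel check | One scalar inequality and a vertex |

### 6.1 Limitations

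The source's proof of Theorem 1 is already short, so the saving there is modest. For identity (3) alone, the usual chain-rule proof is as short as ours. A reader who takes the three-variable diagram as given already has Lemma 1. What we gain is a self-contained derivation of both complete theorems from that one lemma, not a new principle about entropy.

Like the source's two theorems, ours concern finite text spaces and, in Section 5, exact faithfulness. We do not revisit its results on task failures or its experiments.

**Appendix roadmap.** Section A.1 proves the textbook facts we use. Sections A.2 and A.3 prove the two theorems, and Section A.4 proves the proposition.

## A PROOFS

### A.1 Three facts about entropy

Let $Z,Z'$ be finite-valued and let $V,W$ be arbitrary, possibly constant. With $\eta(t)=-t\log t$ and $p(z\mid W)=\Pr[Z=z\mid W]$, the definitions are

$$H(Z\mid W)=\mathbb E\sum_z\eta\big(p(z\mid W)\big)=-\mathbb E\log p(Z\mid W),$$

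$$I(V;Z\mid W)=H(Z\mid W)-H(Z\mid V,W).$$

These quantities are finite. We never take the entropy of a general key.

**(F1) Symmetry.** *$I(Z';Z\mid W)=I(Z;Z'\mid W)$.*

Apply $-\mathbb E\log$ to Bayes' rule, $p(Z\mid W)\,p(Z'\mid Z,W)=p(Z'\mid W)\,p(Z\mid Z',W)$, and rearrange.

**(F2) Conditioning.** *$0\le H(Z\mid V,W)\le H(Z\mid W)$. The first inequality is tight iff $Z$ is almost surely a function of $(V,W)$, and the second iff $Z\perp V\mid W$.*

On $[0,1]$, $\eta$ is nonnegative and vanishes only at the endpoints, which gives the first claim. For the second, apply conditional Jensen to $p(z\mid W)=\mathbb E[p(z\mid V,W)\mid W]$. Since $\eta$ is strictly concave, equality means that $p(z\mid V,W)=p(z\mid W)$ almost surely for each $z$.

**(F3) Counting.** *If $Z\in\mathcal Z(W)$ almost surely, then $H(Z\mid W)\le\mathbb E\log|\mathcal Z(W)|$.*

By concavity, a law on $n$ points has entropy at most $n\,\eta(1/n)=\log n$. Apply this given $W$ and average. □

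### A.2 Proof of Lemma 1 and Theorem 1

**The subtraction.** By (F1), both $H(Z\mid W)-H(Z\mid Z',W)$ and $H(Z'\mid W)-H(Z'\mid Z,W)$ equal $I(Z;Z'\mid W)$. Subtract the case $W=K$ from the case of constant $W$:

$$I(K;Z)-\Delta E\;=\;\Delta M\;=\;I(K;Z')-\Delta F.$$

This is (7). The ranges of the drops follow from (F2). □

**Any key.** Take $(Z,Z')=(Y,Y')$. By definition, $\Delta F=I(K;Y'\mid Y)$ and $\Delta E=I(K;Y\mid Y')$. The difference of the two equations in (7) is therefore (3).

**The two keys.** By (1), $I(K_2;Y)=0$ for the fresh key and $\Delta F=0$ for the inherited key. So (7) reads

$$K=K_2:\quad C_{\rm inj}=\Delta F-\Delta E;\qquad\qquad K=K_1:\quad R_{\rm ret}=\Delta M,\quad I(K_1;Y)-R_{\rm ret}=\Delta E.$$

These are (5) and (6), and the ranges of the drops give (4).

**Equality.** Every term subtracted on the right of (5) and (6) is nonnegative, and (F2) says when it vanishes. This gives (a)–(c). The two such terms in (6) add up to $H(Y\mid K_1)$, which gives the last claim. □

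### A.3 Proof of Theorem 2 and Corollary 1

**The bounds.** Faithfulness gives $Y'\in\mathcal Y_\epsilon(Y)$ almost surely, so (i) follows from (F3) and (4). It also gives $f(Y)\in f(B_\epsilon(Y'))$ for every function $f$ on $S$. Lemma 1 for the pair $(f(Y),Y')$ and (F3) now yield

$$I(K;f(Y))-I(K;Y')=\Delta E-\Delta F\le H(f(Y)\mid Y')\le\mathbb E\log|f(B_\epsilon(Y'))|. \tag{10}$$

This proves (9). Taking $f$ to be the identity and $K=K_1$ gives both claims of (ii).

Put $U=\tau_\epsilon(Y)$. Inputs that share an admissible output lie in one component, so $\tau_\epsilon(B_\epsilon(Y'))=\{U\}$ almost surely. Hence $Y'$ determines $U$. For $f=\tau_\epsilon$ we then have $\Delta E=0$, and (10) becomes

$$I(K;Y')-I(K;U)=I(K;Y'\mid U)\ge0. \tag{11}$$

The choices $K=Y$ and $K=K_1$ give the two inequalities of (iii).

**Attainment.** For each component $C$, let $\nu_C$ be any law on its common outputs, and draw $Y'\sim\nu_U$ with independent randomness. This is a faithful operation with $Y'\perp K_1\mid U$. By (11), its retention is $I(K_1;U)$, which is the minimum by (iii). Point masses at the $z_C$ give the first optimizer.

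If the task preserves $T$, two inputs share an admissible output exactly when they have the same value of $T$. Thus $U$ and $T(Y)$ determine each other, and each input is a common output of its own component. We may therefore take $\nu_C=P_{Y\mid U=C}$. This is the second optimizer, and $P_{Y'}=\sum_C\Pr[U=C]\,P_{Y\mid U=C}=P_Y$. □

**The converse.** Theorem 2 gives one direction of Corollary 1. For the other, suppose a faithful operation attains the floor for $K_1=Y$. By (11) and (F2), $Y\perp Y'\mid U$. Given a component $C$, choose $z$ with $\Pr[Y'=z\mid U=C]>0$. Then $\Pr[Y=y,\,Y'=z]>0$ for every input $y$ of $C$, so faithfulness makes $z$ a common output. □

### A.4 Proof of Proposition 1

**Separating the flips.** Let $\alpha_k$ and $\beta_k$ be the probabilities of the flips $0\to1$ and $1\to0$ under key $k$. Beyond lying in $[0,1]$, they are constrained only by $\mathbb E\alpha_{K_2}=\mathbb E\beta_{K_2}=\delta$. Put

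$$\psi(s)=\log2-h\!\left(\tfrac{1+s}2\right),\qquad -1\le s\le1.$$

This function is even and convex with $\psi(0)=0$, so it is nonnegative and nondecreasing on $[0,1]$. The output is a fair bit, and $\Pr[Y'=1\mid K_2=k]=(1+\alpha_k-\beta_k)/2$. Since $|\alpha_k-\beta_k|\le\max\{\alpha_k,\beta_k\}$,

$$C_{\rm inj}=\mathbb E\,\psi(\alpha_{K_2}-\beta_{K_2})\le\mathbb E\,\psi(\alpha_{K_2})+\mathbb E\,\psi(\beta_{K_2}), \tag{12}$$

with equality if $\alpha$ and $\beta$ have disjoint supports.

**The uniform key.** Here $\alpha$ and $\beta$ range independently over the polytope $\{x\in[0,1]^m:\sum_kx_k=m\delta\}$. The convex function $\sum_k\psi(x_k)$ is maximized at a vertex. A vertex has at most one coordinate in $(0,1)$, since two such coordinates could be perturbed by $\pm(t,-t)$. It therefore consists of $j$ ones, one entry $r$, and zeros. Hence (12) is at most $\frac2m[j\log2+\psi(r)]$, the value in (8).

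Such a vector has $\lceil m\delta\rceil\le m/2$ nonzero entries, because $m$ is even. Placing those of $\alpha$ in the first half of the keys and those of $\beta$ in the second half attains the bound.

**The optimized key and the gap.** Convexity gives $\psi(s)\le s\log2$ on $[0,1]$, so (12) is at most $2\delta\log2$ under any key law. Equality holds when $(\alpha,\beta)$ takes the values $(1,0),(0,1),(0,0)$ with probabilities $\delta,\delta,1-2\delta$. Thus $J_{\rm free}=2\delta\log2$, and

$$0\le\frac m2\,(J_{\rm free}-J_m)=r\log2-\psi(r)=\log\frac54-d\!\left(\frac{1+r}2\,\Big\|\,\frac45\right).$$

The last step uses $d(p\|4/5)=\log5-2p\log2-h(p)$. The divergence is nonnegative and vanishes at $r=3/5$, which occurs at $\delta=3/(5m)$. □
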